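# Instability and the Advantage of Combining Hierarchical Models in Balanced Factorial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare model selection with model combining in balanced factorial designs with Gaussian errors, taking all hierarchical ANOVA models as candidates. We show that an explicit combination improves on the best model in hindsight by half of an instability measure computed from the ANOVA table, up to a small relative error and an additive remainder. We then study the minimax regrets of the two approaches, defined with known variance. Both are governed by antichains of factorial terms. A term with $d$ degrees of freedom costs selection an amount of order $\sqrt d$. It costs combining an exponentially small amount, which we determine up to the constant in the exponent. In every design, combining removes at least a fixed fraction of the minimax regret of selection, and the amount removed has the order of the worst-case instability of Mallows' $C_p$ under replication.

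*Key words:* model combining, model selection instability, hierarchical ANOVA models, minimax regret, antichain

## 1 Introduction

It is widely believed that models should be combined when selection is unstable (Breiman, 1996; Yuan and Yang, 2005). Chen, Giannakouros and Yang (2007) examined this belief for factorial experiments. They combined all hierarchical ANOVA models by the ARM method of Yang (2001), and found empirically that its advantage over selection tends to grow with instability. They left open the precise relationship between the two, and also asked how the advantage depends on model structure.

Much of the later theory concerns nested models. Peng and Yang (2022) compared the oracle risks of selection and averaging. G. Cui and Yang (2026) characterized the oracle gain and gave a diagnostic for it. Chen, Klusowski and Tan (2023) showed that a form of stacking dominates AIC and BIC when successive dimensions differ by at least three. B. Cui and Yang (2026) studied oracle improvement and the construction of candidates in non-nested settings.

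For an arbitrary list of $K$ linear models, combining has regret of order at most $\log K$, in units of the error variance (Leung and Barron, 2006; Bellec, 2018). This order is optimal for some lists (Bellec, 2018; see also Peng, 2026), and for some lists every selection rule does worse (Juditsky et al., 2008; Bellec, 2018, Section 3). These results do not determine what happens for the list that a factorial experiment supplies. That list is far from nested, and its size is doubly exponential in the number of factors.

We address both questions for this list, in every balanced design with Gaussian errors. We first relate the realized advantage of a combining rule to an observable instability. We then bound, from above and below, what the best selection rule and the best combining rule can guarantee. For example, with $\Phi$ three-level factors and $N=3^\Phi$ cells, the minimax regret of selection is about $N^{0.80}$, while that of combining is $N^{o(1)}$. The general bound $\log K$ is about $N^{0.63}$.

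Section 2 fixes the notation. Section 3 treats instability and the cost of selection. Section 4 gives the combining rule and its properties. Section 5 compares the two approaches, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Setup

There are $\Phi\ge1$ factors with $I_1,\dots,I_\Phi\ge2$ levels, $N=\prod_jI_j$ cells and $J$ replicates per cell. The errors are independent $N(0,\sigma^2)$.

A *term* is a nonempty set $S$ of factors, representing a main effect or an interaction. It has $d_S=\prod_{j\in S}(I_j-1)$ degrees of freedom. A *hierarchical model* $\Delta$ is a down-set of terms: if $S\in\Delta$ and $\emptyset\ne T\subset S$, then $T\in\Delta$. Let $K$ be the number of these models. Every model fits the grand mean, which cancels from all comparisons and is omitted.

Center the observed and true cell means and multiply them by $\sqrt J/\sigma$. This gives
$$Y=\theta+Z,$$
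where $Z$ is standard normal in dimension $N-1$. The ANOVA decomposition writes a vector $x$ as a sum of orthogonal components $x_S$ of dimension $d_S$. In particular, $\sigma^2\|Y_S\|^2$ is the sum of squares for $S$.

For a set $D$ of terms, write $x_D=\sum_{S\in D}x_S$. For numbers $\xi_S$, write $\xi(D)=\sum_{S\in D}\xi_S$. The least squares fit of $\Delta$ is $Y_\Delta$. With $L(x)=\|x-\theta\|^2$, its loss is
$$L(\Delta)=\|Z_\Delta\|^2+\|\theta_{\Delta^c}\|^2 .$$

A *selection rule* reports $Y_{\hat\Delta}$ for a data-dependent hierarchical model $\hat\Delta$. A *combining rule* reports a data-dependent convex combination of the fits $Y_\Delta$. Equivalently, it reports $\sum_Sw_SY_S$, where $w_S\in[0,1]$ is nonincreasing in $S$. Randomization is allowed in both cases.

The *regret* of a rule $f$ is
$$r(f,\theta)=EL(f)-E\min_\Delta L(\Delta).$$
Multiplication by $\sigma^2/(JN)$ converts it to average mean squared error per cell. Let $\mathcal R_{\rm sel}$ and $\mathcal R_{\rm comb}$ be the values of $\inf_f\sup_\theta r(f,\theta)$ over the two classes, with $\sigma$ known.

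The rules in Sections 3 and 4 do not need $\sigma$ to be known. Put $v=\hat\sigma^2/\sigma^2$, where either $\hat\sigma^2=\sigma^2$, or $J\ge2$ and $\hat\sigma^2$ is the pure error mean square. Results cover both choices unless stated otherwise.

An *antichain* is a set of terms none of which contains another. Define
$$W=\max_{\mathcal A}\sum_{S\in\mathcal A}\sqrt{d_S},\qquad W_a=\max_{\mathcal A}\sum_{S\in\mathcal A}e^{-ad_S}\quad(a>0),$$
where the maxima are over antichains. We show in the appendix that
$$\frac{M}{4\sqrt{1+V}}\le W\le\frac{10M}{\sqrt{1+V}},\qquad M=\prod_j\big(1+\sqrt{I_j-1}\big),\quad V=\sum_j\frac1{1+\sqrt{I_j-1}}. \tag{1}$$
Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 3 Instability in Model Selection

### 3.1 Two Instability Measures

The criterion of Mallows (1973) is
$$C_p(\Delta)=\|Y_{\Delta^c}\|^2+2v\,d(\Delta).$$
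It is equivalent to AIC when $\sigma$ is known. For $s>0$, let $\Delta_s$ be the smallest hierarchical model minimizing
$$s\|Y_{\Delta^c}\|^2+2v\,d(\Delta).$$
Thus $\Delta_1$ is the $C_p$ choice. The model $\Delta_s$ would be chosen if the same cell means and variance estimate came from $sJ$ replicates.

The *sample size instability* is
$$\hat{\mathcal I}=\int_{1/2}^{3/2}\|Y_{\Delta_s}-Y_{\Delta_1}\|^2\,ds .$$
The quantity $\sigma^2\hat{\mathcal I}$ is a function of the ANOVA table. It is a counterpart, requiring no resampling, of the sequential instability of Chen et al. (2007).

For the second measure take $v=1$, and let $C_p'$ be the criterion computed from an independent repetition of the experiment. The *replication instability* is
$$\mathcal I_{\rm rep}(\theta)=E\big[C_p'(\Delta_1)-\min_\Delta C_p'(\Delta)\big].$$
It is a population counterpart of their bootstrap instability. Unlike their measures, both of ours weight a change of model by its size.

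### 3.2 The Cost of Selection

**Theorem 1.** *In every design of Section 2,*
$$\frac2\pi W\le\mathcal R_{\rm sel}\le\sup_\theta r(Y_{\Delta_1},\theta)\le CW,\qquad cW\le\sup_\theta\mathcal I_{\rm rep}(\theta)\le CW.$$

Thus the worst-case instability of $C_p$ measures a cost that every selection rule must pay. The lower bound covers AIC, BIC, testing and cross-validation, whenever the chosen model is fitted by least squares.

## 4 Combining Factorial Models

We average the fits whose spread defines $\hat{\mathcal I}$.

**Algorithm**

- *Step 1.* Compute the ANOVA table.
- *Step 2.* Find the models $\Delta_s$ for $1/2\le s\le3/2$.
- *Step 3.* Report $\tilde\theta=\int_{1/2}^{3/2}Y_{\Delta_s}\,ds$, in the original units.

**Theorem 2.** *For each $\eta\in(0,1/2]$ there are constants $a>0$ and $C_\eta$, depending only on $\eta$, with the following property. For every design of Section 2 and every $\theta$, there is a random variable $\Omega\ge0$ with $E\Omega\le C_\eta W_a$ such that, almost surely,*
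$$\Big(\frac12-\eta\Big)\hat{\mathcal I}-\Omega\ \le\ \min_\Delta L(\Delta)-L(\tilde\theta)\ \le\ L(\Delta_1)-L(\tilde\theta)\ \le\ \Big(\frac12+\eta\Big)\hat{\mathcal I}+\Omega .$$

The theorem concerns the losses in the experiment at hand. When the measured instability is large compared with the remainder, $\tilde\theta$ beats every hierarchical model, however chosen. When the instability is small, $C_p$ loses little to $\tilde\theta$ beyond the remainder.

The next result shows that no estimator can have a smaller worst-case remainder in the first inequality, apart from constants, including the one in the exponent.

**Theorem 3.** *There is an absolute constant $a>0$ such that, in every design of Section 2,*
$$\tfrac12W_4\le\mathcal R_{\rm comb}\le\sup_\theta r(\tilde\theta,\theta)\le CW_a .$$
*The lower bound holds for all estimators of $\theta$.*

**Remarks:**

(1) The rule $\tilde\theta$ coincides with Q-aggregation (Dai et al., 2012) in the form studied by Bellec (2018). Our contributions concerning it are the relation to $\hat{\mathcal I}$ and the replacement of $\log K$ by $W_a$.

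(2) Each $\Delta_s$ solves a minimum cut problem (Picard, 1976), and parametric maximum flow gives the whole path (Gallo et al., 1989). The computation is polynomial in $N$.

(3) The instability can be of order $N$. Suppose $v=1$ and $\|\theta_S\|^2=d_S$ for all $S$, and put $\xi_S=\|Y_S\|^2-2d_S$. Optimality gives $\|Y_{\Delta_{3/4}}\|^2\le4\xi(\Delta_{3/4})$ and $\|Y_{\Delta_{5/4}^c}\|^2\le-4\xi(\Delta_{5/4}^c)$. The path is nested, so (3) in the appendix yields $E\hat{\mathcal I}\ge(N-1)/2-CW$.

## 5 Comparison of Combining and Selection

For two-level designs, Theorems 1 and 3 give the same order. A separate argument shows that combining wins there too. Let $N_+$ be the product of those $I_j$ that are at least 3, with $N_+=1$ if there are none.

**Theorem 4.**

*(i) Over any family of designs of Section 2, the ratio $\mathcal R_{\rm sel}/\mathcal R_{\rm comb}$ is bounded if and only if $N_+$ is bounded.*

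*(ii) There is an absolute constant $c>0$ such that $\mathcal R_{\rm comb}\le(1-c)\mathcal R_{\rm sel}$ in every such design. Consequently,*
$$c\sup_\theta\mathcal I_{\rm rep}(\theta)\ \le\ \mathcal R_{\rm sel}-\mathcal R_{\rm comb}\ \le\ C\sup_\theta\mathcal I_{\rm rep}(\theta).$$

Table 1 gives the orders when all factors have $I$ levels. The selection column follows from (1). For the combining column, $W_a$ lies between $\max_{k\ge1}\binom\Phi ke^{-a(I-1)^k}$ and $\Phi$ times this number.

| Design | $\mathcal R_{\rm sel}$ | $\mathcal R_{\rm comb}$ |
|---|---|---|
| $I=2$ | $\asymp2^\Phi/\sqrt\Phi$ | $\asymp2^\Phi/\sqrt\Phi$ |
| $I\ge3$ fixed, $\Phi\to\infty$ | $\asymp(1+\sqrt{I-1})^\Phi/\sqrt\Phi$ | $\exp\left\{(1+o(1))\dfrac{\log\Phi\,\log\log\Phi}{\log(I-1)}\right\}$ |
| $\Phi$ fixed, $I\to\infty$ | $\asymp I^{\Phi/2}$ | $e^{-\Theta(I)}$ |

Table 1. Minimax Regrets in $I^\Phi$ Designs (constants may depend on the fixed parameter)

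## 6 Summary and Conclusion

For balanced Gaussian designs with all hierarchical models as candidates, we have shown the following.

- The realized advantage of $\tilde\theta$ over both the best model and the $C_p$ model is half the sample size instability, up to the errors in Theorem 2.
- The minimax advantage of combining has the order of the worst-case replication instability, which is given by (1).
- With two-level factors, combining improves the minimax regret by a bounded factor. Factors with more levels can make this factor arbitrarily large.

The constants are not optimized, and the one in Theorem 4(ii) is very small. The results therefore give no numerical cutoff for a small $2^3$ or $2^4$ experiment. We have not obtained an upper bound for ARM itself. The correct exponent in Theorem 3 and the extension to unbalanced designs remain open.

## Appendix: Theory and Proofs

### Random sums over hierarchical models

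The first lemma exploits the small boundary of monotone sets, a familiar fact in the analysis of Boolean functions (O'Donnell, 2014).

**Lemma 1.** *Let $m\ge0$ and $a_1,\dots,a_m\ge1$. Put $a_S=\prod_{j\in S}a_j$, $M=\prod_j(1+a_j)$ and $V=\sum_j(1+a_j)^{-1}$. Let $\xi_S$, $S\subset\{1,\dots,m\}$, be independent with mean zero and variance at most $a_S^2$. Then, with the maximum over down-sets,*
$$E\max_\Delta\xi(\Delta)\le5M/\sqrt{1+V}.$$

*Proof.* Let $\nu(S)=a_S/M$. This is a product probability measure under which $j\notin S$ has probability $(1+a_j)^{-1}$. Inner products and norms in this proof are taken under $\nu$.

Put $x_S=\xi_S/a_S$, so that $\xi(\Delta)=M\langle x,1_\Delta\rangle$. Since $E(x_S)_+=E(x_S)_-\le1/2$, the expected maximum of $\langle x,1_\Delta\rangle$ is at most $1/2$. This settles $m=0$.

Add the same nonnegative constant to $(x_S)_+$ and $(x_S)_-$ to write $x=p-q$, where $p_S,q_S\ge0$ have mean $1/2$ and variance at most 1. Define
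$$\mathcal Df(S)=\frac1V\sum_{j\in S}\frac{f(S\setminus j)}{a_j},\qquad\mathcal Uf(S)=\frac1V\sum_{j\notin S}f(S\cup j).$$
These operators are adjoint, because $\nu(S\cup j)=a_j\nu(S)$ for $j\notin S$. Under $\nu$, both $\mathcal D1$ and $\mathcal U1$ have mean 1 and variance at most $1/V$.

For $f=1_\Delta$, monotonicity gives $\mathcal Df\ge f\,\mathcal D1$ and $\mathcal Uf\le f\,\mathcal U1$. Hence
$$\langle x,f\rangle\le\langle p,\mathcal Df\rangle-\langle q,\mathcal Uf\rangle+\langle p,|1-\mathcal D1|\rangle+\langle q,|1-\mathcal U1|\rangle .$$
The last two terms have total expectation at most $V^{-1/2}$. The first two sum to $\langle\mathcal Up-\mathcal Dq,f\rangle$, which for every $\Delta$ is at most
$$\|\mathcal U(p-\tfrac12)\|_1+\|\mathcal D(q-\tfrac12)\|_1+\tfrac12\|\mathcal U1-\mathcal D1\|_1 .$$
By independence, $E[\mathcal U(p-\frac12)(S)]^2\le\mathcal U1(S)/V$, and the same holds for $\mathcal D$ and $q$. So each of the three norms, with its coefficient, has expectation at most $V^{-1/2}$. Finally, $\min(1/2,4V^{-1/2})\le5/\sqrt{1+V}$. ∎

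There is a complementary lower bound. For centered $\xi_S$ and an antichain $\mathcal A$, consider the model containing all terms strictly below a member of $\mathcal A$, together with the members having $\xi_S>0$. It gives
$$E\max_\Delta\xi(\Delta)\ge\sum_{S\in\mathcal A}E(\xi_S)_+ . \tag{2}$$

Now take $a_j=\sqrt{I_j-1}$, and adjoin the empty set with $\xi_\emptyset=0$. Applying (2) and Lemma 1 to $\xi_S=\pm\sqrt{d_S}$, with independent fair signs, proves the upper bound in (1).

For the lower bound, $|S|$ has variance at most $V$ under $\nu$. Add an independent uniform variable on $(-1/2,1/2)$, and recall that a density bounded by $h$ has variance at least $1/(12h^2)$. It follows that some level $\{|S|=k\}$ has mass at least $(1+12V)^{-1/2}$. We may take $k\ge1$, since level 1 has at least the mass of level 0. Levels are antichains, so (1) follows.

Consequently, for independent centered $\xi_S$ with variance at most $d_S$,
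$$E\max_\Delta\xi(\Delta)\le20W. \tag{3}$$
Also $M^2/N=\prod_j\{1+2a_j/(1+a_j^2)\}\ge1+V$, so $\sqrt N\le4W$.

We will use the theorem of Hansel (1966) that the subsets of an $m$-set have at most $3^{\binom m{\lfloor m/2\rfloor}}$ down-sets. In particular, $\log K\le W\log3$.

### Proof of Theorem 1

Put
$$R(\Delta)=d(\Delta)+\|\theta_{\Delta^c}\|^2,\qquad\ell(\Delta)=\langle\theta_\Delta,Z\rangle,\qquad H(\Delta)=\|Z_\Delta\|^2-d(\Delta),$$
and let $\rho=R-\min R$. Then $L=R+H$ and
$$C_p(\Delta)=\|Y\|^2-\|\theta\|^2+R(\Delta)-2\ell(\Delta)-H(\Delta)+2(v-1)d(\Delta). \tag{4}$$

Inequality (3) controls $\pm H$. It does not apply directly to $\ell$, because the effects may be arbitrarily large. We handle this by moving their variance to lower terms.

**Lemma 2.** *For every $\theta$, $E\max_\Delta\{4\ell(\Delta)-\rho(\Delta)\}\le CW$.*

*Proof.* Maximize $\sum f_{ST}$ over numbers $f_{ST}\ge0$, indexed by pairs of terms $T\subseteq S$, subject to
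$$\sum_Tf_{ST}\le\|\theta_S\|^2,\qquad\sum_Sf_{ST}\le d_T .$$
By the max-flow min-cut theorem, the maximum is $\min R$. Let $e_S=\|\theta_S\|^2-\sum_Tf_{ST}$ at a maximizer. For $T\subseteq S$, at least one of $S\notin\Delta$ and $T\in\Delta$ holds. Therefore
$$\rho(\Delta)\ge\sum_{S\notin\Delta}e_S+\sum_{T\in\Delta,\,S\notin\Delta}f_{ST}. \tag{5}$$

The independent variables $\langle\theta_S,Z_S\rangle$ have the joint law of $\sqrt{e_S}\,g_S+\sum_T\sqrt{f_{ST}}\,g_{ST}$, with independent standard normal $g$'s. In this representation,
$$\ell(\Delta)=\sum_S\sqrt{e_S}\,g_S+\xi(\Delta)-X(\Delta),$$
where $\xi_T=\sum_S\sqrt{f_{ST}}\,g_{ST}$ and
$$X(\Delta)=\sum_{S\notin\Delta}\sqrt{e_S}\,g_S+\sum_{T\in\Delta,\,S\notin\Delta}\sqrt{f_{ST}}\,g_{ST}.$$
The first sum in $\ell(\Delta)$ is centered and does not depend on $\Delta$. The variables $\xi_T$ satisfy the conditions of (3). By (5), $\operatorname{Var}X(\Delta)\le\rho(\Delta)$, so $E\exp\{(-4X(\Delta)-\rho(\Delta))/8\}\le1$. The expectation in the lemma is thus at most $80W+8\log K$. ∎

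*Upper bounds.* In (4), compare $\Delta_1$ with a minimizer of $R$ and take expectations:
$$E\rho(\Delta_1)\le2E\ell(\Delta_1)+EH(\Delta_1)+2NE|v-1|.$$
The pure error has at least $N$ degrees of freedom, so the last term is at most $3\sqrt N\le12W$. Lemma 2 gives $4E\ell(\Delta_1)\le E\rho(\Delta_1)+CW$. Together with (3), these inequalities give $E\rho(\Delta_1)\le CW$ and $E\ell(\Delta_1)\le CW$. Hence
$$r(Y_{\Delta_1},\theta)\le E\rho(\Delta_1)+E\max H+E\max(-H)\le CW.$$
For $v=1$, (4) also gives $\mathcal I_{\rm rep}(\theta)=2E\ell(\Delta_1)+EH(\Delta_1)\le CW$.

*Lower bounds.* Give $\theta$ the standard normal prior. Given the data, $\theta$ and $Z$ are exchangeable. So $\xi_S=\|\theta_S\|^2-\|Z_S\|^2$ has conditional mean zero. Since $L(\Delta)=\|\theta\|^2-\xi(\Delta)$, every selection rule has average regret $E\max_\Delta\xi(\Delta)$.

We can write $\xi_S=2\langle G,G'\rangle$, with independent standard normal vectors of dimension $d_S$. Thus
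$$E(\xi_S)_+=\sqrt{2/\pi}\,E\|G\|\ge(2/\pi)\sqrt{d_S},$$
and (2) gives $\mathcal R_{\rm sel}\ge2W/\pi$.

Under the same prior, put $\xi'_S=\|Y_S\|^2-2d_S$. The corresponding quantity in a repeated experiment has conditional mean $\xi'_S/4$ given $Y$. So the average of $\mathcal I_{\rm rep}$ is $\frac34E\max_\Delta\xi'(\Delta)$. Moreover,
$$E(\xi'_S)_+=2E(\chi^2_{d_S}-d_S)_+\ge E(\xi_S)_+ ,$$
and (2) applies again. This completes the proof of Theorem 1.

### Proof of Theorem 2

Put $\Xi_S=2(\langle Y_S,Z_S\rangle-vd_S)$ and
$$\Omega=\max_{\Delta,\Delta'}\big\{\Xi(\Delta)-\Xi(\Delta')-\eta\|Y_\Delta-Y_{\Delta'}\|^2\big\}.$$

**Lemma 3.** *$E\Omega\le C_\eta W_a$ for some $a>0$ depending only on $\eta$.*

*Proof.* For either choice of sign, let
$$X_S=\pm2(\langle Y_S,Z_S\rangle-d_S)-\eta\|Y_S\|^2+\eta d_S/2 .$$
Then
$$\pm\Xi_S-\eta\|Y_S\|^2\le X_S+d_S(2|v-1|-\eta/2)_+ .$$
By chi-square tail bounds, the sum of the last terms over all $S$ has expectation at most $C_\eta e^{-aN}\le C_\eta W_a$, if $a$ is small enough. It remains to bound $E\max_{\Delta,\Delta'}X(\Delta\setminus\Delta')$ for each sign.

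Let $b=\|\theta_S\|^2+d_S$. We have $EX_S\le-\eta b/2$ and
$$X_S-EX_S=\alpha(\|Z_S\|^2-d_S)+\beta\langle\theta_S,Z_S\rangle,\qquad|\alpha|,|\beta|\le3 .$$
Thus $\operatorname{Var}X_S\le18b$. By the Cauchy–Schwarz inequality, $\log Ee^{\lambda(X_S-EX_S)}\le36\lambda^2b$ for $|\lambda|\le1/24$. Therefore
$$Ee^{\lambda X_S}\le e^{-\lambda\eta d_S/4}\qquad\text{for }\lambda=\eta/144. \tag{6}$$

Let $\kappa=E(X_S)_+/E(X_S)_-\le1$ and $\xi_S=(X_S)_+-\kappa(X_S)_-$. Then $\xi_S\ge X_S$ and $E\xi_S=0$. After decreasing $a$ if necessary, (6) gives
$$\|\xi_S\|_{L^2}\le\|(X_S)_+\|_{L^2}\Big(1+\frac{\|X_S\|_{L^2}}{|EX_S|}\Big)\le C_\eta e^{-2ad_S}.$$
Also $X(\Delta\setminus\Delta')\le\xi(\Delta)-\xi(\Delta\cap\Delta')$, and $\Delta\cap\Delta'$ is hierarchical.

Suppose there are $m$ two-level factors. Group the terms according to the set $B$ of other factors that they contain. Each group is a Boolean lattice on $m$ factors, apart from the omitted empty set. All its terms have $d_B\ge2^{|B|}$ degrees of freedom, where $d_\emptyset=1$. A hierarchical model restricts to a down-set in each group. Lemma 1, applied to each nonempty group with all $a_j=1$, bounds the expected maximum by
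$$C_\eta\sum_B\binom m{\lceil m/2\rceil}e^{-2ad_B}\le C_\eta\sum_ke^{-a2^k}\Big[\binom m{\lceil m/2\rceil}\sum_{|B|=k}e^{-ad_B}\Big].$$
The bracket is the weight of the antichain of terms with $\lceil m/2\rceil$ two-level factors and $k$ others. So it is at most $W_a$. ∎

The models $\Delta_s$ increase with $s$. Indeed, let $s<s'$ and $D=\Delta_s\setminus\Delta_{s'}$. Comparison with the intersection and the union of the two models gives
$$s'\|Y_D\|^2\le2v\,d(D)\le s\|Y_D\|^2,$$
which forces $D=\emptyset$.

Write $\tilde\theta=\sum_S\hat w_SY_S$. Then $\{S:\hat w_S>t\}=\Delta_{3/2-t}$ for almost every $t\in(0,1)$. Hence, among nonincreasing weights in $[0,1]$, $\hat w$ minimizes
$$Q(w)=\int_0^1\sum_{S:\,w_S>t}\big\{2vd_S-(\tfrac32-t)\|Y_S\|^2\big\}\,dt .$$
This is a quadratic function, with partial derivatives $q_S=2vd_S-(\frac32-\hat w_S)\|Y_S\|^2$ at $\hat w$. Thus, for every $\Delta$,
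$$\sum_Sq_S(1_\Delta(S)-\hat w_S)\ge0. \tag{7}$$

Almost surely $\Delta_s$ is constant near $s=1$. Then $\hat w>1/2$ on $\Delta_1$ and $\hat w<1/2$ elsewhere. So $\hat w-\epsilon(1_{\Delta_1}-\hat w)$ is feasible for small $\epsilon>0$, and (7) is an equality for $\Delta=\Delta_1$.

Extend the criterion to weights by $C_p(w)=\sum_S\{(1-w_S)^2\|Y_S\|^2+2vd_Sw_S\}$. Checking the cases $S\in\Delta$ and $S\notin\Delta$ gives
$$C_p(\Delta)-C_p(\hat w)=\tfrac12G(\Delta)+\sum_Sq_S(1_\Delta(S)-\hat w_S),$$
where
$$G(\Delta)=\sum_S|1_\Delta(S)-\hat w_S|\,\|Y_S\|^2=\int_{1/2}^{3/2}\|Y_{\Delta_s}-Y_\Delta\|^2\,ds .$$
The first expression shows that $G(\Delta)\ge G(\Delta_1)=\hat{\mathcal I}$.

The loss of $\sum_Sw_SY_S$ equals $C_p(w)+\sum_Sw_S\Xi_S$, plus a quantity not depending on $w$. Therefore
$$L(\Delta)-L(\tilde\theta)\ge\tfrac12G(\Delta)+\int_{1/2}^{3/2}\{\Xi(\Delta)-\Xi(\Delta_s)\}\,ds,$$
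with equality for $\Delta_1$. The integral has absolute value at most $\eta G(\Delta)+\Omega$. This completes the proof of Theorem 2.

### Proof of Theorem 3

The upper bound is Theorem 2 with $\eta=1/2$. Exponentially small costs for a single block are familiar from block thresholding (Cai, 1999).

For the lower bound, fix an antichain $\mathcal A$, and let $D$ be the set of terms strictly below its members. Choose the components of $\theta$ independently as follows.

- On $D$, the coordinates are $N(0,\tau)$.
- For $S\in\mathcal A$, $\theta_S$ is a fixed vector of squared length $4d_S$ with probability $p_S$, and zero otherwise. Here $p_S/(1-p_S)=e^{-4d_S}$.
- All other components are zero.

The model $D\cup\{S\in\mathcal A:\theta_S\ne0\}$ has average loss $d(D)+\sum_{\mathcal A}p_Sd_S$.

The Bayes risk on $D$ tends to $d(D)$ as $\tau\to\infty$. For $S\in\mathcal A$, let $\Lambda$ be the likelihood ratio of the nonzero value to zero, and let $E_1$ denote expectation under the nonzero value. Then $E_1\Lambda=e^{4d_S}$. By Jensen's inequality, the Bayes risk for $\theta_S$ is
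$$4d_Sp_S\,E_1(1+e^{-4d_S}\Lambda)^{-1}\ge2d_Sp_S .$$
So every estimator has worst-case regret at least $\sum_{\mathcal A}d_Sp_S\ge\frac12\sum_{\mathcal A}e^{-4d_S}$. This completes the proof of Theorem 3.

### Proof of Theorem 4

*Part (i).* By Sperner's theorem, $W_a\le\binom\Phi{\lfloor\Phi/2\rfloor}\le2^\Phi/\sqrt\Phi$. Also $V\le\Phi/2$, and $1+\sqrt{I-1}\ge2I^{1/6}$ for $I\ge3$. Theorems 1 and 3 and (1) give
$$\mathcal R_{\rm sel}/\mathcal R_{\rm comb}\ge cN_+^{1/6}. \tag{8}$$
Conversely, suppose there are $m\ge1$ two-level factors. Then $W_4\ge e^{-4}\binom m{\lceil m/2\rceil}$, $V\ge m/2$ and $M\le2^mN_+$. So the ratio is at most $CN_+$. If $m=0$, a bound on $N_+$ leaves only finitely many designs.

*Part (ii).* By (8), we may assume that $N_+$, and hence every $d_S$, is at most an absolute constant. We will improve an arbitrary selection rule by mixing in an estimator that halves moderate effects and nearly preserves large ones.

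For a set $U$ of terms and $t\ge1$, let $h(y)$ be the Euclidean projection of $y_U/2$ onto the convex set
$$\{x=x_U:\ \|x_D\|^2\le t^2d(D)\text{ for every down-set }D\text{ of }U\}.$$
The map $h$ is $1/2$-Lipschitz, and $\|h\|^2\le t^2d(U)$. Put
$$\Psi=\sum_{S\in U}(\|Z_S\|^2-t^2d_S/2)_+ .$$
Then $E\Psi\le d(U)\psi(t)$, where $\psi(t)=E(\chi_1^2-t^2/2)_+$.

**Lemma 4.** *We have $h(y)_S=u_Sy_S$, where $u_S\in(0,1/2]$ is nondecreasing on $U$. For every down-set $\Delta$ of $U$,*
$$\|Z_U\|^2-2\langle h(Y)-h(\theta),Z\rangle\le\|Z_\Delta\|^2+\|\theta_{U\setminus\Delta}\|^2+3\Psi .$$

*Proof.* The Kuhn–Tucker conditions give $u_S=\frac12(1+\sum_{D\ni S}\lambda_D)^{-1}$, with multipliers $\lambda_D\ge0$ supported on tight constraints. This proves the first claim.

The slacks of $D\cup D'$ and $D\cap D'$ have the same sum as those of $D$ and $D'$. So there is a largest tight down-set $A(y)$. Let $A=A(Y)\cup A(\theta)$. For both $y=Y$ and $y=\theta$, we have $h(y)=y/2$ on $U\setminus A$, while $h(y)_A$ is the projection of $y_A/2$ under the constraints $D\subset A$. Projections are monotone maps, so $\langle h(Y)_A-h(\theta)_A,Z_A\rangle\ge0$. The left side of the inequality is therefore at most $\|Z_A\|^2$.

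For either $y$, let $B=A(y)\setminus\Delta$. Tightness of $A(y)$ and feasibility of $A(y)\cap\Delta$ give $\|y_B\|^2\ge4\|h(y)_B\|^2\ge4t^2d(B)$. Hence
$$\|Z_B\|^2\le\tfrac18\|y_B\|^2+\Psi\le\tfrac14\|\theta_B\|^2+\tfrac14\|Z_B\|^2+\Psi .$$
So $\|Z_B\|^2\le\frac13\|\theta_{U\setminus\Delta}\|^2+\frac43\Psi$. The two sets $B$ cover $A\setminus\Delta$, which proves the inequality. ∎

*Step 1: mixing.* Call a pair of hierarchical models $A\subset B$ a *bracket*. Take $U=B\setminus A$ and $g=Y_B-h(Y)$. By Lemma 4, $g$ is a combining rule. Since $u_S\le1/2$, every selection rule $\delta$ satisfies $\|g-\delta\|^2\ge\|h(Y)\|^2$.

For $f=(1-\epsilon)\delta+\epsilon g$ with $0<\epsilon<1$, we have
$$L(f)=(1-\epsilon)L(\delta)+\epsilon L(g)-\epsilon(1-\epsilon)\|g-\delta\|^2,$$
$$L(g)-\|h(Y)\|^2=\|Z_A\|^2+\|\theta_{B^c}\|^2+\|Z_U\|^2-2\langle h(Y),Z\rangle .$$
So Lemma 4 gives, for every hierarchical $\Delta$ with $A\subset\Delta\subset B$,
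$$L(f)\le(1-\epsilon)L(\delta)+\epsilon\big\{L(\Delta)+3\Psi-2\langle h(\theta),Z\rangle+\epsilon t^2d(U)\big\}. \tag{9}$$

Our goal is to find $\epsilon>0$ and, for each $\delta$, a combining rule $f$ with
$$r(f,\theta)\le(1-\epsilon)r(\delta,\theta)+\epsilon W/\pi\quad\text{for all }\theta. \tag{10}$$
By Theorem 1, this implies $\mathcal R_{\rm comb}\le(1-\epsilon/2)\mathcal R_{\rm sel}$.

For one fixed design, use the bracket formed by the null and full models. Taking $t$ large and then $\epsilon$ small in (9) proves (10). This disposes of any finite set of designs. It remains to find one $\epsilon$ that works for all large $\Phi$.

*Step 2: few thin brackets.* Approximating down-sets by a small family of brackets goes back to Kleitman (1969). A simple version suffices here. Fix $k$, and let $\Phi\ge2k$. Given $\Delta$, put $\bar\Delta=\Delta\cup\{\emptyset\}$. For a set $F$ of $k$ factors, define the models
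$$A=\{S:S\cup F\in\bar\Delta\},\qquad B=\{S:S\setminus F\in\bar\Delta\}.$$
Then $A\subset\Delta\subset B$.

Let $\varphi(l)$ be the fraction of $l$-sets lying in $\bar\Delta$. It is nonincreasing in $l$. For uniformly random $F$ and $X\sim{\rm Bin}(\Phi-k,1/2)$,
$$E|B\setminus A|\le2^\Phi E\{\varphi(X)-\varphi(X+k)\}\le2^\Phi k\max_lP(X=l)\le\frac{k2^\Phi}{\sqrt{\Phi-k}} .$$
Since the $d_S$ are bounded and $W\ge c2^\Phi/\sqrt\Phi$, some $F$ gives $d(B\setminus A)\le n:=CkW$.

Choose one such bracket for each $\Delta$, and index the distinct brackets by $i=1,\dots,P$. Each is determined by $F$ and two down-sets on $\Phi-k$ factors. By Hansel's theorem, for $\Phi\ge\Phi_0(k)$,
$$\log(2P)\le b:=C2^{-k}W .$$
We take $k$ large enough that $b\le n$.

*Step 3: combining the brackets.* Let $B_i,h_i,\Psi_i,f_i$ be the objects of Step 1 for bracket $i$. Draw an independent standard normal vector $\zeta$. For $0<\gamma\le1$, put
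$$T_i=\langle h_i(Y+\gamma\zeta),\zeta\rangle/\gamma,\qquad\pi_i=2\epsilon\{d(B_i)-T_i\}.$$
Here $T_i$ is a perturbation estimate of degrees of freedom, as in Ye (1998).

Let $\hat f=\sum_i\lambda_if_i$, where the probability vector $\lambda$ minimizes the Q-aggregation criterion
$$\tfrac12\Big\|Y-\sum_i\lambda_if_i\Big\|^2+\sum_i\lambda_i\big(\tfrac12\|Y-f_i\|^2+\pi_i\big).$$
This is a combining rule. As in Bellec (2018, Proposition 3.2), the first-order condition toward vertex $i$ gives the purely algebraic inequality
$$L(\hat f)\le L(f_i)+\max_j\big\{2\langle Z,f_j-f_i\rangle-\pi_j+\pi_i-\tfrac12\|f_j-f_i\|^2\big\}. \tag{11}$$

We have $\|f_j-f_i\|^2\ge\epsilon^2(\frac12\|Y_{B_j}-Y_{B_i}\|^2-4t^2n)$. With $v=1$ and $X_i=\langle h_i(Y),Z\rangle-T_i$, the maximum in (11) is therefore at most
$$\epsilon\max_{i,j}\Big\{\Xi(B_j)-\Xi(B_i)-\frac\epsilon4\|Y_{B_j}-Y_{B_i}\|^2\Big\}+2\epsilon^2t^2n+4\epsilon\max_i|X_i| .$$
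Apply (6) with $\eta=\epsilon/4$, and sum the exponential moments over the $P^2$ pairs. This shows that the first term has expectation at most $Cb$.

Next let $\tau=\sqrt{1+\gamma^2}$. Conditioning on $Z+\gamma\zeta$ gives
$$ET_i=\tau^{-1}E\langle h_i(\theta+\tau Z)-h_i(\theta),Z\rangle .$$
The same expression with $\tau=1$ equals $E\langle h_i(Y),Z\rangle$. Since $h_i$ is $1/2$-Lipschitz, $|EX_i|\le(\tau-1)n\le\gamma^2n$.

Each of $X_i$, $\Psi_i$ and $\langle h_i(\theta),Z\rangle$ is a locally Lipschitz function $\phi$ of a standard normal vector $G$ of dimension at most $2n$. In each case,
$$\|\nabla\phi\|^2\le C\gamma^{-2}(t^2n+\|G\|^2).$$
The Maurey–Pisier inequality (Pisier, 1986) states that $Ee^{u(\phi-E\phi)}\le Ee^{\pi^2u^2\|\nabla\phi\|^2/8}$. Here this is at most $\exp(Cu^2t^2n/\gamma^2)$ for $|u|\le c\gamma$. Taking $|u|=c\gamma t^{-1}\sqrt{b/n}$ shows, for each of the three families, that
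$$E\max_i|\phi_i-E\phi_i|\le C(t/\gamma)\sqrt{nb}.$$

Now apply (9) and (11) to a bracket containing a minimizer of $L(\Delta)$. Collecting the bounds gives
$$r(\hat f,\theta)\le(1-\epsilon)r(\delta,\theta)+C\epsilon\Big\{n\psi(t)+\epsilon t^2n+\gamma^2n+\frac t\gamma\sqrt{nb}+\frac b\epsilon\Big\}.$$
Take $t=k$, $\gamma=1/k$ and $\epsilon=k^{-4}$. The expression in braces is at most
$$CW\big\{k\psi(k)+k^{-1}+k^{5/2}2^{-k/2}+k^42^{-k}\big\}.$$
So (10) holds for a sufficiently large absolute constant $k$ and all $\Phi\ge\Phi_0(k)$.

This proves $\mathcal R_{\rm comb}\le(1-c)\mathcal R_{\rm sel}$. The last assertion follows from Theorem 1 and $\mathcal R_{\rm comb}\ge0$. This completes the proof of Theorem 4.

## References

- Bellec, P. C., 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.
- Breiman, L., 1996. Heuristics of instability and stabilization in model selection. *Annals of Statistics* 24, 2350–2383.
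- Cai, T. T., 1999. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics* 27, 898–924.
- Chen, L., Giannakouros, P., Yang, Y., 2007. Model combining in factorial data analysis. *Journal of Statistical Planning and Inference* 137, 2920–2934.
- Chen, X., Klusowski, J., Tan, Y. S., 2023. Error reduction from stacked regressions. arXiv:2309.09880.
- Cui, B., Yang, Y., 2026. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
- Cui, G., Yang, Y., 2026. Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.
- Dai, D., Rigollet, P., Zhang, T., 2012. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40, 1878–1905.
- Gallo, G., Grigoriadis, M. D., Tarjan, R. E., 1989. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18, 30–55.
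- Hansel, G., 1966. Sur le nombre des fonctions booléennes monotones de n variables. *Comptes Rendus de l'Académie des Sciences de Paris* 262, 1088–1090.
- Juditsky, A., Rigollet, P., Tsybakov, A. B., 2008. Learning by mirror averaging. *Annals of Statistics* 36, 2183–2206.
- Leung, G., Barron, A. R., 2006. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.
- Mallows, C. L., 1973. Some comments on $C_p$. *Technometrics* 15, 661–675.
- O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.
- Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
- Peng, J., Yang, Y., 2022. On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.
- Picard, J.-C., 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1268–1272.
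- Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Mathematics 1206. Springer, pp. 167–241.
- Yang, Y., 2001. Adaptive regression by mixing. *Journal of the American Statistical Association* 96, 574–588.
- Ye, J., 1998. On measuring and correcting the effects of data mining and model selection. *Journal of the American Statistical Association* 93, 120–131.
- Yuan, Z., Yang, Y., 2005. Combining linear regression models: when and how? *Journal of the American Statistical Association* 100, 1202–1214.
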